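# Square-Root Upper and Lower Bounds for All-Switches Strategy Improvement in Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Björklund, Sandberg, and Vorobyov solve mean payoff games by strategy improvement for the longest-shortest paths problem. Their method allows any combination of attractive switches in each iteration. We study the greedy policy, which switches every switchable vertex to its most attractive edge.

For an even number $d$ of controlled vertices with $m\ge 12d$ outgoing edges in total, we prove that the worst-case number of iterations lies between $\lfloor m/(6d)\rfloor^{d/2}$ and $(4m/d)^{d/2}$. Up to a factor $2^{O(d)}$, this is the square root of the largest possible number of strategies. For fixed even $d$ the worst case is $\Theta(m^{d/2})$, whereas unrestricted policies can take $\Theta(m^d)$ iterations.

The lower bound also holds for mean payoff games with one more maximizing vertex, started from the all-retreat strategy. It yields games of size polynomial in $d$ that need $2^{\Omega(d\log d)}$ iterations. This is $W^{1-o(1)}$, where $W$ is the largest absolute edge weight.

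## 1 Introduction

Björklund, Sandberg, and Vorobyov [2] reduce mean payoff games (MPGs) to the *longest-shortest paths* problem (LSP). Player Max selects one edge in each of $d$ controlled vertices, and his strategy is evaluated by the shortest distances to a sink. Every combination of attractive switches improves this evaluation, so every policy for choosing switches is correct.

Two bounds on the number of iterations are given in [2] for all policies. One is $O(n^2W)$, where $n$ is the number of vertices and $W$ is the largest absolute weight. The other is the number $N$ of strategies of Max. A subexponential bound is proved for one randomized policy. We ask how far the two general bounds can be improved for the standard deterministic policy, which switches every switchable vertex to a most attractive edge. This *greedy* policy goes back to Hoffman and Karp [7], and is among the variants proposed in [2, Section 8]. Strongly polynomial algorithms for MPGs have recently been obtained by other means (see Comin [3], who refines work of OpenAI), but they do not answer this question.

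Suppose the controlled vertices have outdegree $k$, so that $N=k^d$. The best upper bound in terms of $d$ and $k$ that we know for the greedy policy is $O(k^d/d)$. It is due to Mansour and Singh [9] (see also [8]), whose argument for Markov decision processes carries over to games. Goenka et al. [6] gain a constant factor in the base for deterministic one-player processes. Taraviya and Kalyanakrishnan [14] obtain $(O(\sqrt{k\log k}))^d$ when each vertex picks a *random* improving edge.

From below, Friedmann [5] showed that the greedy policy is exponential on games. Related results for decision processes are due to Fearnley [4] and to Zhong and Ye [15]. These bounds have the form $2^{\Omega(d)}$ and do not grow with $k$. Ashutosh et al. [1] obtain $\Omega(k^{d/2})$ for decision processes, but with a different, specially designed policy.

We determine the dependence on the outdegree. Let $T(d,m)$ be the largest number of greedy iterations, from an admissible strategy, on an LSP instance with $d$ controlled vertices and at most $m$ edges leaving them. We show that for even $d\ge2$ and $m\ge 12d$,

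$$
\left\lfloor \frac{m}{6d}\right\rfloor^{d/2}\ \le\ T(d,m)\ \le\ \left(\frac{4m}{d}\right)^{d/2}.
$$

There are at most $(m/d)^d$ strategies. So this count can be replaced by its square root, up to a factor $2^{O(d)}$, and by no smaller power. The same examples show that the exponent of $W$ in the pseudopolynomial bound cannot be lowered.

The lower bound holds for every way of breaking ties. The upper bound holds for every policy that improves all switchable vertices, and it is smaller than $(m/d)^d$ once $m/d>4$. Our results concern the numbers of controlled vertices and edges. In terms of $n$ alone the examples give $2^{\Omega(n)}$, which was already known.

**Outline.** Section 2 fixes the definitions, and Section 3 explains the ideas. Section 4 proves the upper bound. Section 5 constructs the examples, Section 6 verifies their behavior, and Section 7 collects the bounds. Section 8 treats unrestricted policies. Section 9 transfers the results to mean payoff games.

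## 2 Preliminaries

### 2.1 Longest-Shortest Paths

An *LSP instance* is a finite directed graph $G$ with integer weights $w$, a sink $t$, and a set $C$ of $d$ *controlled* vertices, $t\notin C$. Every vertex except $t$ has an outgoing edge. We write $k_v$ for the outdegree of $v$, and put $m=\sum_{v\in C}k_v$ and $N=\prod_{v\in C}k_v$.

A *strategy* $\sigma$ selects one outgoing edge in each controlled vertex. Deleting the other edges that leave $C$ gives the graph $G_\sigma$. The strategy is *admissible* if all cycles of $G_\sigma$ have positive weight. In that case $\mathrm{val}_\sigma(v)$ denotes the distance from $v$ to $t$ in $G_\sigma$, possibly $+\infty$.

An edge $(v,u)$ with $v\in C$ is *attractive* if
$$w(v,u)+\mathrm{val}_\sigma(u)>\mathrm{val}_\sigma(v).$$
The difference of the two sides is its *gain*. A vertex with an attractive edge is *switchable*, and necessarily has a finite value.

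We use two facts from [2, Theorems 5.1 and 5.2], and recall their proofs.

**Theorem 2.1** *Let $\sigma$ be admissible.*

*(a) If $\sigma'$ results from $\sigma$ by switching some vertices to attractive edges, then $\sigma'$ is admissible, no value decreases, and the values of the switched vertices increase.*

*(b) If no vertex is switchable, then $\mathrm{val}_\sigma\ge\mathrm{val}_{\sigma'}$ for every admissible $\sigma'$.*

**Proof.** Let $x=\mathrm{val}_\sigma$.

(a) Each edge $(v,u)$ of $G_{\sigma'}$ satisfies $w(v,u)+x(u)\ge x(v)$, strictly if the edge is new. Hence $x$ is finite on every cycle containing a new edge and on every path to $t$. Summing the inequalities along these cycles and paths gives the claims.

(b) Start in a vertex $v$ with finite $x(v)$. Follow $\sigma'$ in controlled vertices, and first edges of shortest paths of $G_\sigma$ elsewhere. Each edge $(u,u')$ taken satisfies $w(u,u')+x(u')\le x(u)$. Since $\sigma'$ is admissible, no cycle is closed. So we reach $t$ with total weight at most $x(v)$. □

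### 2.2 Improvement Policies

A *run* of length $T$ is a sequence $\sigma_0,\dots,\sigma_T$ in which $\sigma_0$ is admissible and each further strategy results from its predecessor by one or more attractive switches.

**Definition 2.2** *A run is* greedy *if in each iteration every switchable vertex switches to an edge of largest gain. It is* eager *if in each iteration the value of every switchable vertex increases.*

By Theorem 2.1(a), a run that always switches all switchable vertices is eager, whichever attractive edges it picks. So is a run that always applies the best combination of attractive switches (cf. Schewe [12]).

## 3 An Informal Description of the Proofs

Order the controlled vertices outward from the sink along shortest paths, and split them into a near half and a far half. If a near vertex is switchable, an eager run abandons the current choices on the near half forever. If none is, the run abandons the current choices on the far half forever. Each iteration thus uses up a partial strategy on $d/2$ vertices. The argument resembles Seidel's proof of the asymptotic upper bound theorem for polytopes [13]. The observation that a replaced path never returns is also used in [6].

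This suggests what a long run should look like. Half of the vertices should rest, the other half should switch nearly all the time, and each half should record the progress of the run. We build a base-$k$ counter that stores every digit twice: in a resting *base* vertex $f_j$ and in a switching *register* vertex $a_j$.

A register holding the digit $p$ finds all larger digits attractive. To keep it at $p$, we use two *clock* vertices that overtake each other in every iteration. The register spends its switches following whichever of them is ahead. Delaying a vertex by offering it short-lived improvements is the idea of Friedmann's deceleration lane [5]. Here two vertices provide the delay for the whole counter, and they also count its least significant digit.

## 4 The Upper Bound

A *partial strategy* selects edges on a subset of $C$. A partial strategy *expires at time $r$* of a run if it is a restriction of $\sigma_r$ and of no later strategy of the run. It can expire at most once.

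Fix an eager run and a time $r<T$. Order $C$ as follows. The vertices of finite value come first, sorted by the least number of edges on a shortest path to $t$ in $G_{\sigma_r}$. The remaining vertices come last.

**Lemma 4.1** *For every initial segment $J$ of this order, the restriction of $\sigma_r$ to $J$ or its restriction to $C\setminus J$ expires at time $r$.*

**Proof. 1. Some $v\in J$ is switchable.** Take a shortest path from $v$ with the least number of edges. Its other controlled vertices precede $v$, so they belong to $J$. Every strategy that agrees with $\sigma_r$ on $J$ retains this path, and gives $v$ a value at most $\mathrm{val}_{\sigma_r}(v)$. By eagerness, all later strategies give $v$ a larger value.

**2. No vertex of $J$ is switchable.** Delete the unselected edges leaving $C\setminus J$. In the remaining instance, $\sigma_r$ has no switchable vertex. By Theorem 2.1(b), it is at least as good in every vertex as any admissible strategy agreeing with it on $C\setminus J$. All later strategies are strictly better in some vertex. □

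**Theorem 4.2** *Let $K$ be the largest outdegree of a controlled vertex. Every eager run has length $T\le 2^d\sqrt{NK}$. If $d$ is even, then also*

$$
T\ \le\ \sum_{\substack{J\subseteq C\\ |J|=d/2}}\ \prod_{v\in J}k_v\ \le\ \binom{d}{d/2}\left(\frac md\right)^{d/2}\ \le\ \left(\frac{4m}{d}\right)^{d/2}.
$$

**Proof.** For even $d$, apply Lemma 4.1 with $|J|=d/2$. At each time $r<T$, a partial strategy on $d/2$ vertices expires. The sum counts all such partial strategies. The second inequality is Maclaurin's inequality for elementary symmetric means.

For the general bound, take the longest initial segment $J$ with $\prod_{v\in J}k_v\le\sqrt{NK}$. Either $J=C$, or this product exceeds $\sqrt{N/K}$. In both cases the product over $C\setminus J$ is also at most $\sqrt{NK}$. So the domain of the expiring partial strategy carries at most $\sqrt{NK}$ partial strategies, and there are at most $2^d$ domains. □

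## 5 Option Lists, the Counter, and Its Positions

### 5.1 Option Lists

We describe instances in a compact notation. Every controlled vertex $v$ has an ordered list of *options*. An option is an expression $u+c$ or $\min(u+c,\,u'+c')$. Here $c,c'$ are integers, and $u,u'$ are distinct elements of $(C\setminus\{v\})\cup\{t\}$.

For an integer vector $x$ with $x(t)=0$, let $e[x]$ be the value of the option $e$ at $x$. A strategy $\sigma$ selects one option for each $v$. We say that $x$ *solves* $\sigma$ if $x(v)=\sigma(v)[x]$ for all $v\in C$.

To obtain a graph, choose an integer $M$ larger than the length of every list. The $\ell$-th option $e$ of $v$ becomes an uncontrolled vertex, with

- an edge $(v,e)$ of weight $0$;
- an edge $(e,u)$ of weight $Mc$ for each term $u+c$ of $e$;
- a *return edge* $(e,v)$ of weight $M-\ell>0$.

The return edges make the greedy policy respect the order of the lists. Qiao and Yao [11] use such edges to make Dantzig's rule imitate Bland's rule in discounted games; see also Mei [10].

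**Lemma 5.1** *Let $\sigma$ be admissible and let $x$ solve $\sigma$. Then $\mathrm{val}_\sigma(v)=Mx(v)$ for $v\in C$. An option $e$ of $v$ is attractive if and only if $e[x]>x(v)$. The first attractive option in the list is the unique one of largest gain.*

**Proof.** Put $y(v)=Mx(v)$ on $C\cup\{t\}$. For the $\ell$-th option $e$ of $v$, put
$$y(e)=\min\bigl(Me[x],\ Mx(v)+M-\ell\bigr).$$
If $e$ is selected, then $y(e)=y(v)$. Hence, for every $u\ne t$, the number $y(u)$ is the minimum of $w(u,u')+y(u')$ over the edges $(u,u')$ of $G_\sigma$. It follows that no path from $u$ to $t$ is shorter than $y(u)$. Edges attaining the minimum cannot form a cycle, since it would have weight zero. So they lead to $t$, and $y=\mathrm{val}_\sigma$.

By integrality, $y(e)-y(v)$ equals $M-\ell$ if $e[x]>x(v)$, and is nonpositive otherwise. □

### 5.2 The Instances

Let $h\ge1$ and $k\ge2$. The instance $G(h,k)$ has $2h$ controlled vertices: the clock vertices $A,B$, and the vertices $a_j,f_j$ for $1\le j<h$. We write $f_0=t$. Define

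$$
V_j=2(4k+1)^{h-j}\quad(1\le j\le h),
$$
$$
S_j=\{1,2,\dots,3k\}\cup\{4k\}\quad(j<h),\qquad S_h=\{1,2,\dots,2k-1\}.
$$

The lists are as follows, in the order written.

**Clock vertex $A$:**

1. $B+1$;
2. the *ticks* $f_{j-1}+sV_j$ for $1\le j\le h$ and $s\in S_j$, ordered by decreasing *level* $j$, and within a level by increasing $s$;
3. the *start option* $t+0$.

**Clock vertex $B$:** the option $A+1$, the same ticks in the same order, and the start option $t+1$.

**Register $a_j$:**

1. the *digit options* $(0,B),(0,A),(1,B),(1,A),\dots,(k-1,B),(k-1,A)$, where
$$(p,X)=\min\bigl(f_{j-1}+(4p+3)V_j,\ \ X+pV_j\bigr);$$
2. the *idle option* $\min(A,B)-V_j+1$;
3. the start option $t-V_j$.

**Base $f_j$:**

1. the digit options $[0],[1],\dots,[k-1]$, where
$$[p]=\min\bigl(f_{j-1}+(3p+2)V_j,\ \ a_j-pV_j\bigr);$$
2. the idle option $\min(A,B)-V_j+1$;
3. the start option $t-V_j$.

A clock list has length $(3k+1)h-k$, a register list has length $2k+2$, and a base list has length $k+2$. We take $M=4kh$.

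The initial strategy $\sigma_0$ selects all start options. The only cycles of $G_{\sigma_0}$ are 2-cycles through return edges, so $\sigma_0$ is admissible. Since values never decrease, a start option is never attractive in a run from $\sigma_0$.

### 5.3 Positions

From now on, $p$ and $q$ denote digits in $\{0,\dots,k-1\}$.

**Definition 5.2** *A* position *is a sequence $(s_1,\dots,s_i)$ with $1\le i\le h$ and $s_j\in S_j$, in which every $s_j$ with $j<i$ has the form $3p+2$. The position is* branching *if $i<h$ and $s_i$ also has this form.*

Order the positions lexicographically, with a sequence preceding its extensions. The successor of a position other than the last is given by the first applicable rule:

- **(R1)** If the position is branching, append $1$.
- **(R2)** If $s_i<\max S_i$, replace $s_i$ by the next element of $S_i$.
- **(R3)** Otherwise, delete $s_i$ and add $1$ to $s_{i-1}$.

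Number the positions $1,2,\dots,R$ in this order, and call these numbers *times*. Counting only the positions of length $h$ gives $R\ge k^{h-1}(2k-1)\ge k^h$.

For a given position, put $b_j=\sum_{l\le j}s_lV_l$ for $0\le j\le i$, and $\tau=b_i$.

**Lemma 5.3** *(a) For $1\le j\le i$ we have $b_j\le\tau\le b_j+V_j-2$.*

*(b) If $i<h$ and $s_i$ is $3p+2$ or $3p+3$, then the time is even.*

**Proof.** (a) The lower bound is clear. The upper bound holds for $j=i$ because $V_i\ge2$. By downward induction,
$$\tau-b_j\le 4kV_{j+1}+V_{j+1}-2=V_j-2.$$

(b) Call a position with $i<h$ even if $s_i$ is $3p+2$ or $3p+3$, and odd if $s_i$ is $3p+1$ or $4k$. Give a position with $i=h$ the parity of $s_h$. The first position is odd, and each of (R1)–(R3) changes the parity. □

At even times we call $B$ the *leader* and $A$ the *trailer*. At odd times the names are exchanged.

We now assign a strategy $\sigma_r$ and a vector $x_r$ to the position of time $r$.

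- The trailer selects the tick $f_{i-1}+s_iV_i$ and has value $\tau$.
- The leader selects its first option and has value $\tau+1$.
- For $1\le j<h$, the vertices $a_j,f_j$ are given by the table below. In it, $b=b_{j-1}$, $V=V_j$, and $\iota=\tau-V+1$ is the value of the idle option.

| Case | Option of $a_j$ | $x_r(a_j)$ | Option of $f_j$ | $x_r(f_j)$ |
|---|---|---|---|---|
| $j>i$ | idle | $\iota$ | idle | $\iota$ |
| $s_j=3p+1$ | $(p,\text{trailer})$ | $\tau+pV$ | idle | $\iota$ |
| $s_j=3p+2$ | $(p,\text{trailer})$ | $\tau+pV$ | $[p]$ | $b+(3p+2)V$ |
| $s_j=3p+3$ | $(p,\text{trailer})$ | $\tau+pV$ | $[p]$ | $b+(3p+2)V$ |
| $s_j=4k$ | $(k-1,A)$ | $\tau-V$ | idle | $\iota$ |

In the rows $3p+1$, $3p+3$, and $4k$ we necessarily have $j=i$, so that $\tau=b+s_jV$.

## 6 Correctness of the Counter

We first check the values in the table, and then the switches.

### 6.1 The Values

**Lemma 6.1** *For $1\le r\le R$, the vector $x_r$ solves $\sigma_r$.*

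**Proof.** For $j\le i$ we have $x_r(f_{j-1})=b_{j-1}$, because $j=1$ or level $j-1$ is in the third row. This gives the equation of the trailer. The equations of the leader and of the idle vertices are immediate.

In the three middle rows, Lemma 5.3(a) gives $\tau\le b+(3p+3)V$. So the option $(p,\text{trailer})$ has value $\tau+pV$. In the third and fourth rows, $[p]$ therefore has value $\min(b+(3p+2)V,\tau)=b+(3p+2)V$.

In the last row, the first term of $(k-1,A)$ is $b+(4k-1)V=\tau-V$, and the second term is at least $\tau$. □

### 6.2 The Switches

**Theorem 6.2** *On $G(h,k)$, the greedy policy started from $\sigma_0$ visits $\sigma_1,\dots,\sigma_R$ in this order. Its choices in these iterations are unique.*

**Proof.** We use induction on the time. Every strategy reached is admissible by Theorem 2.1(a). By Lemmas 5.1 and 6.1, it suffices to find, for each vertex, the first option whose value exceeds that of the vertex. We identify a vertex with its current value.

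**1. The first iteration.** The strategy $\sigma_0$ is solved by $A=0$, $B=1$, and $a_j=f_j=-V_j$. For $j\ge2$, every option containing $f_{j-1}$ has value at most $-V_{j-1}+4kV_j=-V_j$, and is not attractive.

So $A$ switches to $B+1$, and $B$ switches to the tick $t+V_1$. If $h\ge2$, then $a_1$ switches to $(0,B)$, which has value $1$. The digit options of each $f_j$ are at most $a_j=f_j$. All bases and all other registers therefore switch to their idle options, of value $-V_j+1$. The result is $\sigma_1$.

For the remaining steps, consider the position $(s_1,\dots,s_i)$ of a time $1\le r<R$.

**2. Dormant levels.** Call a level $j$ with $i<j\le h$ *dormant*, unless the position is branching and $j=i+1$. If $j$ is dormant, then $f_{j-1}$ is idle, or it is in the fourth row and has value $\tau-V_{j-1}$. In both cases
$$
f_{j-1}+4kV_j\ \le\ \tau-V_{j-1}+1+4kV_j\ =\ \tau-V_j+1 .
$$
Hence no tick of level $j$ is attractive. If $j<h$, no option of $a_j$ or $f_j$ is attractive either. These vertices stay idle, as $\sigma_{r+1}$ requires.

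**3. The clock.** The first option of the trailer has value $\tau+2$, so the trailer takes it. This is the option required of the next leader.

The leader takes the first tick of value greater than $\tau+1$. By Step 2, dormant levels provide none.

- If the position is branching, then $f_i=\tau$. The leader takes $f_i+V_{i+1}$, in agreement with (R1).
- Otherwise, the next ticks in the list are those of level $i$. Such a tick is attractive exactly when $s>s_i$. If one exists, the choice agrees with (R2).
- If none exists, then $i>1$ because $r<R$. By Lemma 5.3(a), a tick of level $i-1$ is attractive exactly when $s>s_{i-1}$. The choice agrees with (R3).

It remains to treat $a_j$ and $f_j$ on the levels $j<h$ that are not dormant. We use $b$, $V$, and $\iota$ as in the table. Recall that the present leader is the next trailer.

**4. A level wakes up: the position is branching and $j=i+1$.** The time is even by Lemma 5.3(b), so $B$ leads. Since $f_{j-1}=\tau$, the first option $(0,B)$ of $a_j$ has value $\tau+1>\iota$, and it is taken.

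The digit options of $f_j$ are at most $a_j=\iota$, so $f_j$ stays idle. We obtain the row $s_j=1$.

**5. A digit is held: $s_j=3p+1$ or $s_j=3p+2$.** By Lemma 5.3(a),
$$
b+(3p+1)V\ \le\ \tau\ \le\ b+(3p+3)V-2 .
$$
The options of $a_j$ with digits $q<p$ are at most $b+(4p-1)V<a_j$. The option $(p,\text{trailer})$ is the current one. The option $(p,\text{leader})$ has value $\tau+1+pV=a_j+1$, so it is taken.

For the base we have $f_j\ge\iota>b+3pV$. The options $[q]$ with $q<p$ are less than $\iota$ by their first term. Those with $q>p$ are at most $\tau-V<\iota$ by their second term.

- If $s_j=3p+1$, then $[p]$ has value $\tau>\iota=f_j$, and it is taken. The next reading of this level is $3p+2$.
- If $s_j=3p+2$, then $f_j$ keeps $[p]$. The next reading is $3p+2$ or $3p+3$.

In both cases the new options are those of the table.

**6. A digit ends: $s_j=3p+3$.** The time is even, so $B$ leads. We have $a_j=b+(4p+3)V$, and no option of $a_j$ with a digit $q\le p$ exceeds this value.

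- If $p<k-1$, both terms of the next option $(p+1,B)$ exceed $a_j$, so it is taken.
- If $p=k-1$, then $a_j$ keeps $(k-1,A)$, because $\iota<\tau\le a_j$.

The base has value $\tau-V$. Every option $[q]$ is at most $\tau-V$: by its first term if $q\le p$, and by its second term if $q>p$. So $f_j$ takes the idle option, of value $\tau-V+1$. We obtain the row $3(p+1)+1$ if $p<k-1$, and the row $4k$ otherwise.

**7. A level finishes: $s_j=4k$.** The digit options of $a_j$ are at most $b+(4k-1)V=a_j$. The idle option has value $a_j+1$, and it is taken. The digit options of $f_j$ are at most $a_j<\iota$, so $f_j$ stays idle. By (R3), the next position has length $j-1$, so both vertices are indeed required to be idle.

All vertices now select the options of $\sigma_{r+1}$. □

## 7 Complexity of the Greedy Policy

**Proposition 7.1** *The instance $G(h,k)$ has $d=2h$ controlled vertices and satisfies*
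$$
m\le12kh-2,\qquad n\le14kh,\qquad N\le(5k)^{2h},\qquad W\le 8kh(4k+1)^h .
$$
*From $\sigma_0$, the greedy policy makes at least $k^h$ iterations.*

**Proof.** Adding the list lengths gives $m=(9k+6)h-5k-4$, and $n=m+2h+1$. Multiplying them gives
$$N\le(4kh)^2(6k^2)^{h-1}\le(5k)^{2h}.$$
Every constant in an option has absolute value at most $4kV_1$, so $W\le M(4k+1)V_1=8kh(4k+1)^h$. The last claim follows from Theorem 6.2 and $R\ge k^h$. □

**Theorem 7.2** *For every even $d\ge2$ and every $m\ge12d$,*
$$
\left\lfloor \frac{m}{6d}\right\rfloor^{d/2}\ \le\ T(d,m)\ \le\ \left(\frac{4m}{d}\right)^{d/2}.
$$
*For fixed even $d$, the worst case is $\Theta(m^{d/2})$. On $n$-vertex graphs without parallel edges it is $\Theta(n^{d/2})$.*

**Proof.** Combine Theorem 4.2 with Proposition 7.1 for $h=d/2$ and $k=\lfloor m/(6d)\rfloor$. For the last claim, use $m\le dn$ in the upper bound and $n\le14kh$ in the lower bound. □

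For odd $d\ge3$, adding a controlled vertex with a single edge to $t$ shows that
$$T(d-1,m-1)\le T(d,m)\le T(d+1,m+1).$$
For fixed odd $d$, our two bounds thus differ by a factor $O(m)$.

**Corollary 7.3** *The instances $G(h,h)$, with $d=2h$, have $O(d^2)$ vertices and edges, and weights of $O(d\log d)$ bits. The greedy policy makes at least $(d/2)^{d/2}$ iterations on them. As $d\to\infty$, this is at least $N^{1/2-o(1)}$ and at least $W^{1-o(1)}$.* □

In particular, for no $\varepsilon>0$ is the number of greedy iterations bounded by $\mathrm{poly}(n)\,2^{O(d)}N^{1/2-\varepsilon}$ or by $\mathrm{poly}(n)\,2^{O(d)}W^{1-\varepsilon}$.

## 8 Policies That Are Not Eager

Theorem 4.2 needs its assumption on the run. An elementary counter, in the spirit of [1], shows this.

**Proposition 8.1** *For fixed $d$, the longest runs on instances with $d$ controlled vertices and at most $m$ controlled edges have length $\Theta(m^d)$.*

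**Proof.** No strategy is repeated, which gives the upper bound.

For the lower bound, let $v_0=t$ and $U_j=(k+1)^{d-j}$. For $1\le i\le d$, give $v_i$ the option $t+0$ and the options $v_{j-1}+cU_j$ for $1\le j\le i$ and $1\le c\le k$. Then $m=O(k)$. All strategies are admissible, since the only cycles are the 2-cycles through return edges.

Represent $(c_1,\dots,c_d)\in\{0,\dots,k\}^d$ as follows. The vertex $v_i$ selects $v_{j-1}+c_jU_j$ for the largest $j\le i$ with $c_j\ne0$, or $t+0$ if there is no such $j$. This strategy is solved by $x(v_i)=\sum_{j\le i}c_jU_j$.

An increment in base $k+1$ raises one digit $c_j$ and resets the later digits from $k$ to $0$. To perform it, switch $v_d,v_{d-1},\dots,v_j$, one at a time, to $v_{j-1}+(c_j+1)U_j$. When $v_i$ is switched, both $v_i$ and $v_{j-1}$ still have their old values. The new option exceeds $x(v_i)$ by
$$U_j-k\sum_{j<l\le i}U_l=U_i>0,$$
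so it is attractive. All $(k+1)^d-1$ increments can be performed in this way. □

## 9 Application to Mean Payoff Games

A mean payoff game is played on a leafless weighted graph whose vertices are divided between Max and Min. Max wants the long-run average weight to be positive. The reduction of [2] adds a sink $t$ and a *retreat* edge of weight $0$ from every vertex of Max to $t$. The vertices of Max become the controlled vertices, and the run starts with all retreats selected. As in [2], we assume that there is no nonpositive cycle through vertices of Min only, so this start is admissible.

**Theorem 9.1** *Let $h\ge1$ and $m\ge24h$. Consider such games with $2h+1$ vertices of* Max *and at most $m$ edges leaving them, retreats included. From the all-retreat strategy, the worst-case number of greedy iterations is at least $\lfloor m/(12h)\rfloor^h$ and at most $1+(2m/h)^h$.*

**Proof. 1. Upper bound.** Let the run have length $T\ge1$. Under $\sigma_{T-1}$ some vertex is switchable, so it has a finite value. Hence some vertex $z$ selects its retreat.

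The values of the vertices of Max are never negative, so a retreat is never attractive. It follows that $z$ selects its retreat in all of $\sigma_0,\dots,\sigma_{T-1}$. Delete the other edges of $z$ and declare it uncontrolled. These strategies then form an eager run on an instance with $2h$ controlled vertices, and Theorem 4.2 applies.

**2. Lower bound.** Take $G(h,k)$ with $k=\lfloor m/(12h)\rfloor$. We make three changes, none of which affects the greedy run.

First, replace the start option $t+\rho_v$ of each $v\in C$ by a direct edge $(v,t)$ of weight $M\rho_v$. When selected, this edge gives $v$ the same value as before, and it is never attractive.

Second, put $\pi(v)=M\rho_v$ on $C$ and $\pi=0$ elsewhere. Replace each weight $w(u,v)$ by $w(u,v)+\pi(v)-\pi(u)$. Cycle weights and gains are unchanged, and the direct edges now have weight $0$.

Third, redirect all other edges entering $t$ to a new controlled vertex $z$. Give $z$ an edge to $t$ of weight $0$, selected initially, and a self-loop of weight $-1$. Then $z$ has value $0$ and never switches.

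The edges entering $t$ are now exactly the retreats, and the initial strategy selects all of them. Removing $t$ leaves a mean payoff game with $2h+1$ vertices of Max, in which every cycle meets a vertex of Max. With the retreats, at most $12kh\le m$ edges leave these vertices. The run has length at least $k^h$. □

The new weights still have absolute value at most $M(4k+1)V_1$, and $N$ has only doubled. So the lower bounds of Corollary 7.3 also hold for mean payoff games started from the all-retreat strategy.

## 10 Conclusions

Under the longest-shortest paths evaluation, improving all switchable vertices halves the worst-case exponent. For fixed even $d$, the number of iterations drops from $\Theta(m^d)$ to $\Theta(m^{d/2})$. Choosing the most attractive edges does not lower the exponent further.

Three questions remain. We have not determined the exponent for fixed odd $d\ge3$. The constant in the base is open, which matters for small outdegrees. Finally, the upper bound covers the policy that applies the best combination of attractive switches, but our examples do not, and its exponent may be smaller than $d/2$.
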